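\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\rmax}{r_{\max}}

\begin{document}
\title{Near-Optimal Multi-User MIMO Scheduling with Hybrid Channel Information over a Bounded Number of User Pairs per Frame}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multi-user MIMO downlink with $N$ users, in which the base station serves two users per interval using coarse current channel estimates and finer delayed ones. The frame-based policy of Ouyang, Prasad and Rangarajan is near-optimal for this problem, but in each frame it solves a Markov Decision Process with $e^{\Theta(N^2)}$ states. We remove this growth. Assume that the channels are independent across users and intervals, that their statistics are known, and that each coarse codeword a user can report has probability at least $\mu$. We give a policy whose utility is at least that of every achievable throughput vector scaled by $1-\epsilon$, up to a Lyapunov term that can be made arbitrarily small. In each frame it optimizes over a number of user pairs bounded in terms of $\epsilon$ and $\mu$ alone. For fixed $\epsilon$ and $\mu$, the schedule is computed in time polynomial in $N$ and the size of the fine codebook; the dependence on $1/(\epsilon\mu)$ is doubly exponential. When $\mu$ and the codebooks are unrestricted, we show that approximating the maximum throughput within any constant factor above $7/8$ is NP-hard.
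\end{abstract}

{\bf Keywords:} {\small Approximation Scheme, Channel State Information, Frame-based Policy, Markov Decision Process, Multi-User MIMO}

\section{Introduction}

A base station (BS) with several antennas can serve several users at once, provided that it has Channel State Information at the Transmitter (CSIT) good enough to control their mutual interference. In practice CSIT is both quantized and late. Utility maximization with inaccurate CSIT was treated in \cite{SCN}. Maddah-Ali and Tse \cite{MAT} showed that even completely outdated CSIT is useful, since it lets the BS resolve interference after the fact, and user scheduling for their scheme was studied in \cite{Adh}.

Ouyang, Prasad and Rangarajan \cite{OPR} considered hybrid CSIT, where coarse current estimates are available from all users and fine delayed estimates only from the scheduled pair. Each pair of users then has a pending transmission, and scheduling the pair completes that transmission and opens a new one. Their main theorem states that a frame-based policy, built from virtual queues \cite{Neely} and state-action frequencies \cite{JMMM}, comes arbitrarily close to the optimal utility. That policy solves a linear program (LP) whose states list the pending transmissions of all $N(N-1)/2$ pairs. Reducing this number of states is the first open problem posed in \cite{OPR}.

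To our knowledge, no polynomial-time approximation scheme has been given for this model. General methods for Markov decision systems \cite{NeelyMDP} work with an explicit list of states. Recent utility guarantees for renewal systems \cite{NeelyRen} assume that the options on offer are i.i.d., whereas here they depend on earlier decisions. Each pair can also be viewed as an arm of a bandit. Constant-factor approximations are known for several classes of restless bandits \cite{GMS}, and vanishing optimality gaps per arm are known for weakly coupled Markov Decision Processes (MDPs) whose budget is proportional to the number of arms \cite{ZHW,HZXCW}. In our problem only one arm is played per interval, and different arms share the channel of a common user. Closest in method are the approximation schemes for recharging bandits \cite{IK}, laminar Bayesian selection \cite{ANSS} and matching queues \cite{AAS}. They treat a few components exactly and the rest in aggregate, and we borrow this division.

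In this paper we keep the model and the benchmark of \cite{OPR}: pairwise scheduling, known statistics, and independence across users and intervals. Let $\mu$ be the least positive probability of a coarse codeword. Our contributions are as follows.

$\bullet$ For any non-negative user weights, we select $m$ or fewer pairs that support a fraction $1-\epsilon$ of the optimal weighted throughput. The bound $m=A^{33A}$, with $A=O(1/(\epsilon\mu))$, does not depend on $N$, the fine codebook or the rates. The selection needs only single-pair LPs and sorting.

$\bullet$ We obtain a frame-based policy whose utility guarantee implies that of \cite{OPR} and also holds in finite time. For fixed $\epsilon$ and $\mu$, its computation is polynomial in $N$, and the number of users that send feedback in a frame is bounded independently of $N$. The constants are very large, so this is a result on scaling and not a practical design.

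$\bullet$ We show that $\Omega(1/\epsilon)$ pairs can be necessary. We also show that, with arbitrary codebooks and precoder mappings, no polynomial-time approximation scheme covers all $\mu$ unless $\mathrm P=\mathrm{NP}$.

Below, $\preceq$ is the componentwise order, $\bm 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm and $(x)^+=\max\{x,0\}$.

\section{System Model and Problem Formulation}\label{sec:model}

A BS with $M_t$ antennas serves $N\ge2$ single-antenna users. Let $\cP$ be the set of all user pairs. As in the main theorem of \cite{OPR}, one pair is scheduled in each interval and the fine feedback is delayed by one interval.

\subsection{Joint Scheduling and Channel Feedback}

At the start of interval $k$, user $i$ can report a coarse estimate $c_i[k]$ of its channel. The BS then schedules a pair $p=\{i,j\}$. The first of three slots carries new packets for $p$. The other two resolve the interference in the packets sent when $p$ was last scheduled. Afterwards the two users report fine estimates, taken from a codebook of size $F$. We call the coarse and fine estimates from the latest interval in which $p$ was scheduled the \emph{record} $s_p$ of the pair.

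The coarse estimates are i.i.d.\ across intervals and independent across users, with known laws that may differ between users. Let $\cC_i$ be the set of values that $c_i$ takes with positive probability, and put
\[
\mu=\min_i\min_{\gamma\in\cC_i}\Pr(c_i=\gamma),\qquad C=\lceil1/\mu\rceil .
\]
Thus $|\cC_i|\le C$. Write $c_p=(c_i,c_j)\in\cC_p=\cC_i\times\cC_j$. When $p$ is scheduled, its new record has a known law $P_p(\cdot\mid c_p)$, conditionally on the past and on all current coarse estimates. The other records do not change. The set $\cS_p$ of possible records has at most $C^2F^2$ elements, and the initial records are arbitrary elements of these sets. We let
\[
\sigma=\min_p\min_{s\in\cS_p}\sum_c\Pr(c_p=c)P_p(s\mid c)>0 .
\]

\subsection{Expected Transmission Rates (Rewards)}

Scheduling $p$ with record $s$ and current estimates $c\in\cC_p$ yields a known rate vector $\bm R_p(s,c)\in[0,\rmax]^N$, which vanishes outside $p$. Nothing else is assumed about the rates, so both coding schemes, both receive filters and all fixed precoder mappings of \cite{OPR} are covered. Given weights $\bm q\succeq\bm0$, define the \emph{reward} and its best value for a given record by
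\[
w_p(s,c)=\bm q^T\bm R_p(s,c),\qquad \bar w_p(s)=\max_{c\in\cC_p}w_p(s,c).
\]

\subsection{System State and Throughput Region}

The state consists of all records and all current coarse estimates. A policy may randomize and may use the entire history. Let $\bm R[k]$ be the rate vector it obtains in interval $k$, and let
\[
\bar{\bm r}[J]=\frac1J\sum_{k=0}^{J-1}\Ex\,\bm R[k].
\]
The throughput region $\Lambda$ is the closed convex hull of the limit points of $\bar{\bm r}[J]$ over all policies. The goal is to maximize over $\Lambda$ a utility $U$ that is non-negative, concave, componentwise non-decreasing and continuous. We write $\omega$ for its Euclidean modulus of continuity on $[0,\rmax]^N$.

Theorem 1 of \cite{OPR} states that, for each $\delta>0$ and each sufficiently large frame length $T$, the policy of that paper satisfies
\begin{equation}\label{eq:old}
\liminf_{J\to\infty}U(\bar{\bm r}[J])\ge\max\{U(\bm r):\bm r\succeq\bm 0,\ \bm r+\delta\bm1\in\Lambda\}-BT/V .
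\end{equation}
Here $V$ is a free parameter, $B$ is a constant, and the cap on the virtual arrivals is taken to be $\rmax$. Since the sum rate is at most $2\rmax$, this bound is informative only for $\delta\le2\rmax/N$. We therefore use a multiplicative benchmark, which remains meaningful as $N$ grows.

\section{Near-Optimal Frame-Based Scheduling Policy}

Fix $\epsilon\in(0,1)$ and set
\begin{equation}\label{eq:par}
D=\lceil8/\epsilon\rceil,\qquad A=DC,\qquad m=A^{33A}.
\end{equation}
Note that $A\ge D\ge9$ and $\mu A\ge D$. Intervals are grouped into frames of length $T$. In each frame the policy selects at most $m$ pairs according to the virtual queues and solves an LP for these pairs only.

\subsection{Virtual Queue and Virtual Arrival Process}

We use the standard virtual queues of \cite{Neely,SCN,OPR}, with $\bm Q[0]=\bm0$. At the start of frame $\tau$ the scheduler sets $\bm q=\bm Q[\tau T]$ and computes
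\begin{equation}\label{eq:arr}
\bm r^*[\tau]\in\arg\max_{\bm r\in[0,\rmax]^N}\ \{VU(\bm r)-\bm q^T\bm r\}.
\end{equation}
In each interval $k$ of the frame, $\bm Q[k+1]=(\bm Q[k]-\bm R[k])^++\bm r^*[\tau]$. All rewards in the frame are computed with the weights $\bm q$.

\subsection{State-Action Frequencies on a Subset of Pairs}

For $\cE\subseteq\cP$, the \emph{$\cE$-system} has as its state the records $\bm s$ of the pairs in $\cE$ and the coarse estimates $\bm c$ of their users. Its actions are the pairs in $\cE$. If $\cE\ne\cP$, it has one more action, called \emph{idle}, which changes no record in $\cE$ and is credited with no reward. The BS carries out this action by scheduling a fixed pair outside $\cE$, so the model is unchanged.

Consider probability distributions $x$ on the triples $(\bm s,\bm c,a)$, where $a$ is an action, that satisfy the balance equations
\begin{equation}\label{eq:bal}
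\sum_ax(\bm s,\bm c,a)=\sum_{\bm s',\bm c',a}\Pr(\bm s,\bm c\mid\bm s',\bm c',a)\,x(\bm s',\bm c',a).
\end{equation}
Put $g_p(x)=\sum_{\bm s,\bm c}x(\bm s,\bm c,p)w_p(s_p,c_p)$. Let $g_\cE$ be the value of the LP
\begin{equation}\label{eq:LP}
\max_x\ \sum_{p\in\cE}g_p(x),
\end{equation}
and write $g=g_\cP$. The case $\cE=\cP$ is the LP of \cite{OPR}. The following bound is a standard consequence of duality \cite{Put}.

\begin{lemma}\label{lem:dual}
There is a finite constant $\kappa$, depending on the $\cE$-system and $\bm q$, with the following property. Under any policy for the $\cE$-system, which may also observe the other users' coarse estimates, the expected reward before a stopping time $\zeta$ of finite mean is at most $g_\cE\,\Ex\zeta+\kappa$.
\end{lemma}

To implement a feasible $x$ without waiting for a Markov chain to mix, we use a \emph{virtual run}, in the spirit of \cite{HXCW}. The run draws virtual records from the $\bm s$-marginal of $x$. In each interval it reads the true coarse estimates and selects an action according to $x(a\mid\bm s,\bm c)$. When it selects $p$, it replaces the virtual record of $p$ by a sample from $P_p(\cdot\mid c_p)$. By \eqref{eq:bal}, $\bm c$ is independent of $\bm s$ under $x$ and has its true law. Hence the run is stationary, with law $x$ at every step.

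We say that the BS \emph{tracks} $p$ if it schedules $p$ exactly when the run selects it, and gives the run the true new record as its sample.

\begin{lemma}\label{lem:track}
Suppose that the BS tracks every pair of $\cT\subseteq\cE$ during the first $L$ intervals of a virtual run of $x$. Let $G$ be the reward earned from $\cT$, and let $s_p'$ be the true record of $p$ at the end. Whatever the true records at the start,
\[
\Ex\Big[G+\sum_{p\in\cT}\bar w_p(s'_p)\Big]\ge L\sum_{p\in\cT}g_p(x).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lem}. Letting $L\to\infty$ in Lemma~\ref{lem:track} and applying Lemma~\ref{lem:dual} to $\cP$ gives
\begin{equation}\label{eq:g}
g_\cE\le g=\max_{\bm r\in\Lambda}\bm q^T\bm r .
\end{equation}

\subsection{Selection of the Pairs}

We rank pairs by what they would earn if their coarse estimates could be chosen. A \emph{plan} for $p$ is a probability distribution $z$ on $\cS_p\times\cC_p$ such that
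\begin{equation}\label{eq:plan}
\sum_cz(s,c)=\sum_{s',c}z(s',c)P_p(s\mid c)\qquad\text{for all }s\in\cS_p .
\end{equation}
Its value is $\sum_{s,c}z(s,c)w_p(s,c)$. Let $\varphi_p$ be the largest value of a plan for $p$.

A \emph{profile} for user $i$ is a function $y:\cC_i\to\{0,A^{-4},2A^{-4},\dots,1\}$ with $\sum_\gamma y(\gamma)\ge1$. Each user has at most $Y=A^{5C}$ profiles. For $i\in p$, let $\varphi_p(i,y)$ be the largest value of a plan under which $c_i=\gamma$ has probability at most $y(\gamma)$ for every $\gamma$. Such a plan exists: any law $\pi$ on $\cC_p$ is the marginal of the plan $z(s,c)=\pi(c)\sum_{c'}\pi(c')P_p(s\mid c')$. Both $\varphi_p$ and $\varphi_p(i,y)$ are values of LPs with at most $C^4F^2$ variables.

If $N<2A^4+2$, we take $\cE=\cP$. Otherwise we select $\cE$ in three steps, breaking ties arbitrarily.

$\bullet$ \textbf{Step 1}: Pick $A^4$ disjoint pairs greedily, each time taking a pair of largest $\varphi_p$ among those disjoint from the earlier picks. Their $2A^4$ users form the set $\cH$ of \emph{hubs}.

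$\bullet$ \textbf{Step 2}: For each hub $i$ and each profile $y$ of $i$, list the pairs $\{i,j\}$ with $j\notin\cH$ in non-increasing order of $\varphi_{\{i,j\}}(i,y)$.

$\bullet$ \textbf{Step 3}: For $t=0,\dots,D$, put $n_t=A^{31Ct}$. Let $\cE_t$ consist of all pairs of hubs and the first $n_t$ entries of every list (the whole list if it is shorter). Take $\cE=\cE_D$.

At least two users are not hubs, and their pair lies outside $\cE$, so the idle action is available. Our main technical result is that the selection loses little.

\begin{proposition}\label{prop:sparse}
For every $\bm q\succeq\bm0$, the selected set satisfies $|\cE|\le m$ and $g_\cE\ge(1-6/D)\,g$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:sparse}.\end{proof}

The difficulty is that the discarded pairs may earn most of the optimal reward, and may serve to absorb slow fluctuations in the use of the hubs. The proof finds a band $\cE_{t+1}\setminus\cE_t$ that earns little, and uses its pairs as proxies for the pairs further down the lists. The band is large enough for the proxies to absorb the fluctuations that remain when the pairs of $\cE_t$ are restarted periodically. The choice of a band is the shifting idea of \cite{HM}, and Step 1 adapts the greedy matching argument used in kernelization \cite{Cyg}.

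\subsection{Near-Optimality of the Frame-Based Policy}

In each frame the policy selects $\cE$, solves \eqref{eq:LP}, and starts a virtual run of an optimal solution. If $\cE=\cP$, it tracks all pairs for the whole frame. Otherwise it tracks all pairs of $\cE$ for $T-A^2|\cE|$ intervals, idling when the run idles. It then reserves $A^2$ intervals for each $p\in\cE$ in turn. It schedules $p$ in the first of these in which $w_p(s_p,c_p)=\bar w_p(s_p)$, if there is one, and idles in the others. Define
\[
T_o=\begin{cases}A^3m,&N\ge2A^4+2,\\ A^3m/\sigma,&N<2A^4+2.\end{cases}
\]

\begin{proposition}\label{prop:frame}
If $T\ge T_o$, then for every history before frame $\tau$, the conditional expectation of $\sum_{k=\tau T}^{(\tau+1)T-1}\bm q^T\bm R[k]$ is at least $(1-\epsilon)T\max_{\bm r\in\Lambda}\bm q^T\bm r$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:frame}.\end{proof}

We can now state the main theorem. Put $B=(1+N/2)\rmax^2$.

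\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $\epsilon\in(0,1)$, $V>0$ and $T\ge T_o$. For every positive multiple $J$ of $T$, the above policy satisfies
\begin{equation}\label{eq:main}
U(\bar{\bm r}[J])\ge\max_{\bm r\in\Lambda}U\big((1-\epsilon)\bm r\big)-\frac{BT}V-\omega\Bigg(\sqrt{\frac{2\big(BT+VU(\rmax\bm1)\big)}J}\Bigg).
\end{equation}
Consequently,
\begin{equation}\label{eq:lim}
\liminf_{J\to\infty}U(\bar{\bm r}[J])\ge\max_{\bm r\in\Lambda}U\big((1-\epsilon)\bm r\big)-\frac{BT}V\ge(1-\epsilon)\max_{\bm r\in\Lambda}U(\bm r)-\frac{BT}V .
\end{equation}
In each frame the policy needs feedback from at most $2m+2$ users. Apart from \eqref{eq:arr} and sorting, it solves at most $N^2+mN$ LPs with at most $C^4F^2$ variables each, and one LP with at most $(m+1)(C^4F^2)^m$ variables.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Theorem~\ref{thm:main} implies the guarantee \eqref{eq:old}. Indeed, if $\delta<\rmax$ and $\bm r+\delta\bm1\in\Lambda$, then $\bm r\preceq(1-\delta/\rmax)(\bm r+\delta\bm1)$, so it suffices to take $\epsilon=\delta/\rmax$. The largest LP now has size bounded independently of $N$, in place of $e^{\Theta(N^2)}$. For fixed $\epsilon$ and $\mu$, and apart from the step \eqref{eq:arr} that both policies share, the work per frame is polynomial in $N$, $F$ and the bit length of the data and queue lengths. In particular, $g_\cE$ gives a polynomial-time approximation scheme for $\max_{\bm r\in\Lambda}\bm q^T\bm r$ at each fixed $\mu$. When $N<2A^4+2$, the LP is the same as in \cite{OPR} and there is no computational saving.

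\section{Lower Bounds}

The next result shows that the dependence on $\mu$ cannot simply be dropped, and that the number of pairs must grow as $\epsilon$ decreases.

\begin{proposition}\label{prop:lower}
Let the precoders and assigned rates be given by arbitrary fixed mappings, as in \cite{OPR}, and take $\bm q=\bm1$.
\begin{enumerate}
\item[(a)] If $\mu$ and the codebooks are part of the input, then for every $\delta>0$ it is NP-hard to approximate $g$ within a factor $7/8+\delta$.
\item[(b)] For every $\epsilon\in(0,1/2)$ and $N\ge1/\epsilon$, there is a system with $\mu=1/2$ in which $g_\cE\ge(1-\epsilon)g$ implies $|\cE|\ge1/(2\epsilon)-1$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{Conclusions}

For pairwise scheduling with hybrid CSIT, independent channels and known statistics, near-optimal utility can be reached by optimizing in each frame over a number of pairs bounded in terms of $\epsilon$ and $\mu$ alone. Three questions remain. First, for fixed $\mu$ the number of pairs needed lies between $\Omega(1/\epsilon)$ and $(1/\epsilon)^{O(1/\epsilon)}$, and a much smaller upper bound would be needed in practice. Second, our hardness proof uses growing codebooks, so it leaves open the case of fixed codebooks with arbitrarily rare codewords. Third, we have not treated larger user groups or longer feedback delays.

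\appendices

\section{Proofs of Lemmas \ref{lem:dual} and \ref{lem:track}}\label{app:lem}

\emph{Lemma~\ref{lem:dual}.} The LP \eqref{eq:LP} is feasible and bounded. Its dual gives a function $h$ on the finite state space such that, for every state and action,
\[
\text{reward}+\Ex[h(\text{next state})\mid\text{state, action}]\le g_\cE+h(\text{state}).
\]
The law of the next state is unchanged by conditioning on the rest of the history. Hence the reward before interval $k$, minus $kg_\cE$, plus $h$ at the state in interval $k$, is a supermartingale with bounded increments. Optional stopping gives the claim with $\kappa=\max h-\min h$. \hfill$\square$

\emph{Lemma~\ref{lem:track}.} Let $\tilde s_p$ and $\tilde s_p'$ be the initial and final virtual records, and let $\cT'\subseteq\cT$ be the set of pairs selected at least once. The virtual reward $\tilde G$ from $\cT$ has mean $L\sum_{p\in\cT}g_p(x)$. The true and virtual records of a pair agree after its first selection, so
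\[
G\ge\tilde G-\sum_{p\in\cT'}\bar w_p(\tilde s_p).
\]
By stationarity, $\sum_{p\in\cT}(\bar w_p(\tilde s_p')-\bar w_p(\tilde s_p))$ has mean zero, and its terms with $p\notin\cT'$ vanish. Since $\tilde s_p'=s_p'$ for $p\in\cT'$,
\[
\Ex\sum_{p\in\cT'}\bar w_p(\tilde s_p)=\Ex\sum_{p\in\cT'}\bar w_p(\tilde s_p')\le\Ex\sum_{p\in\cT}\bar w_p(s_p').
\]
The two displays prove the lemma. \hfill$\square$

\section{Proof of Proposition \ref{prop:sparse}}\label{app:sparse}

If $N<2A^4+2$, then $\cE=\cP$ has at most $A^9\le m$ elements and $g_\cE=g$. Assume now that $N\ge2A^4+2$. Since $Y\ge A^4$,
\begin{equation}\label{eq:size}
|\cE_t|\le2A^8+2A^4Yn_t\le4A^4Yn_t .
\end{equation}
In particular $|\cE|\le A^{5+5C+31A}\le m$. To bound $g_\cE$ from below, we construct a policy for the $\cE$-system and apply Lemma~\ref{lem:dual}. This policy is used only in the proof and need not be efficiently computable.

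\subsection{Classifying the pairs}

Let $x^*$ be optimal for \eqref{eq:LP} on $\cP$. Write $g_p=g_p(x^*)$, and let $f_p$ be the probability of action $p$ under $x^*$. When $f_p>0$, let $z_p^*$ be the conditional law of $(s_p,c_p)$ given that action. One step of the virtual run preserves the law of $s_p$, and $s_p$ changes only under action $p$. Therefore $z_p^*$ satisfies \eqref{eq:plan}. It is a plan of value $g_p/f_p$.

The $D$ bands $\cE_{t+1}\setminus\cE_t$, $0\le t<D$, are disjoint. Fix $t$ such that the $g_p$ in band $t$ sum to at most $g/D$. Next, split the $A^4$ pairs of Step 1 into $A$ groups of size $A^3$. Fix a group $\cM$ whose $g_p$ sum to at most $g/A\le g/D$. Every pair with $f_p>0$ outside this band and $\cM$ is of exactly one of three kinds.

$\bullet$ It is \emph{tracked} if it belongs to $\cT=\cE_t\setminus\cM$.

$\bullet$ It is \emph{remote} if it contains no hub.

$\bullet$ It is \emph{outer at $i$} if $i$ is its only hub and it lies outside $\cE_{t+1}$.

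\noindent Thus
\begin{equation}\label{eq:kinds}
\sum_{p\in\cT}g_p+\sum_{p\text{ remote}}g_p+\sum_{p\text{ outer}}g_p\ge(1-2/D)\,g .
\end{equation}
A remote pair $p$ was eligible at every pick of Step 1, so
\begin{equation}\label{eq:remote}
g_p/f_p\le\varphi_p\le\min_{p'\in\cM}\varphi_{p'} .
\end{equation}

\subsection{Choosing the proxies}

Put
\[
L=4A^7Yn_t,\qquad b=A^{18},\qquad K=bL .
\]
By \eqref{eq:size}, $|\cT|\le L/A^3$.

For $p$ outer at $i$, let $\pi_p$ be the law of $c_i$ under $z^*_p$. Round each entry of $\pi_p$ up to a multiple of $A^{-4}$ to obtain a profile $y_p$. Let $\lambda_{i,y}$ be the sum of $f_p$ over the pairs outer at $i$ with $y_p=y$. Put $\lambda_i=\sum_y\lambda_{i,y}$, so that $\sum_i\lambda_i\le1$.

For each $(i,y)$ with $\lambda_{i,y}>0$, choose $\lceil K\lambda_{i,y}\rceil$ \emph{proxies} among the first $n_{t+1}$ entries of list $(i,y)$, all distinct and outside $\cE_t$. To see that this is possible, note first that the list has more than $n_{t+1}$ entries, because it contains an outer pair. At most $Yn_t$ of its entries lie in $\cE_t$, and hub $i$ needs at most $K+Y$ proxies in all. Finally,
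\[
Yn_t+K+Y\le A^{26}Yn_t\le A^{31C}n_t=n_{t+1}.
\]
The proxies, $\cM$ and $\cT$ are disjoint subsets of $\cE$.

Give each proxy $p'$ of $(i,y)$ a plan attaining $\varphi_{p'}(i,y)$. If $p$ is outer at $i$ with $y_p=y$, then $p'$ precedes $p$ in the list and $z_p^*$ respects the profile $y$. Hence
\begin{equation}\label{eq:proxy}
\varphi_{p'}(i,y)\ge\varphi_p(i,y)\ge g_p/f_p .
\end{equation}
Give each $p'\in\cM$ a plan attaining $\varphi_{p'}$.

A pair with plan $z$ keeps a nominal record $s$ and a \emph{target} in $\cC_{p'}$. The nominal record is initially drawn from the marginal of $z$, and it equals the true record once the pair has been scheduled. The target is drawn from $z(\cdot\mid s)$ initially and after each service. All these draws use independent randomness. The pair is scheduled only when its target is \emph{met}, that is, when it equals the pair's current coarse estimates. By \eqref{eq:plan}, the nominal record and target always lie in the support of $z$.

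\subsection{The comparison policy}

The policy works in cycles. A cycle consists of $b$ blocks followed by a clean-up phase. Each block starts a fresh virtual run of $x^*$ and follows it for $L$ intervals, which we call \emph{steps}. When the run selects $p$, the BS acts as follows.

$\bullet$ If $p\in\cT$, it tracks $p$.

$\bullet$ If $p$ is remote, it schedules a member of $\cM$ whose target is met. If there is none, it idles and notes one \emph{debt}.

$\bullet$ If $p$ is outer at $i$, it schedules a proxy at $i$ whose target is met and which has not yet been served in this cycle. If there is none, it idles.

$\bullet$ In all other cases it idles.

\noindent For $p\notin\cT$ the run samples the new virtual record privately. After the $L$ steps, the BS takes each $p\in\cT$ in turn, idles until $w_p(s_p,c_p)=\bar w_p(s_p)$, and schedules $p$. This ends the block.

In the clean-up phase the BS takes each unserved proxy in turn, idles until its target is met, and schedules it. For each debt it does the same with a fixed member of $\cM$. Every one of these waits, including the final interval, has conditional mean at most $\mu^{-2}\le A^2$.

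The virtual runs of different blocks are i.i.d., since each has the same law given the history before its block. Also, each proxy is served exactly once per cycle, at its target. Given the history at the start of a cycle, the proxies' new records are therefore independent with laws $P_{p'}(\cdot\mid\text{target})$. The adaptive order of service does not affect this, because each record has that same conditional law at the moment it is revealed. Induction and \eqref{eq:plan} now give the following fact.

\smallskip
\noindent$(*)$ \emph{At the start of every cycle, the (nominal record, target) pairs of the proxies are independent and are distributed according to their plans.}

\subsection{Reward}

Consider $\ell$ cycles, and let $O(1)$ denote quantities bounded uniformly in $\ell$. Computing rewards from nominal records changes the total by $O(1)$, since only first services are affected.

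By Lemma~\ref{lem:track} and the waits that end each block, the pairs of $\cT$ earn at least $\ell K\sum_{p\in\cT}g_p$ in expectation. By $(*)$ and \eqref{eq:proxy}, the proxies earn at least $\ell K\sum_{p\text{ outer}}g_p-O(1)$.

For $p'\in\cM$, duality and complementary slackness for the LP defining $\varphi_{p'}$ give a function $u$ on $\cS_{p'}$ with
\[
w_{p'}(s,c)+\sum_{s'}P_{p'}(s'\mid c)u(s')-u(s)=\varphi_{p'}
\]
on the support of its plan. Sum this over the services of $p'$ and take expectations. The terms in $u$ telescope, so $p'$ earns $\varphi_{p'}$ times its expected number of services, up to $O(1)$. Since all debts are paid, $\cM$ is served once for each selection of a remote pair, which is $\ell K\sum_{p\text{ remote}}f_p$ times in expectation. By \eqref{eq:remote}, $\cM$ earns at least $\ell K\sum_{p\text{ remote}}g_p-O(1)$.

Adding the three contributions and using \eqref{eq:kinds}, the expected reward is at least
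\begin{equation}\label{eq:reward}
\ell K(1-2/D)\,g-O(1).
\end{equation}

\subsection{Duration}

A cycle has $K$ steps. The waits at the ends of its blocks take at most $b|\cT|A^2\le K/A$ intervals in expectation. It remains to bound the number $W$ of unserved proxies and debts at the start of the clean-up phase.

For a hub $i$ and $\gamma\in\cC_i$, let \emph{bucket} $(i,\gamma)$ consist of the proxies at $i$ whose target at the start of the cycle has $c_i=\gamma$. There are at most $2A^4C\le A^5$ buckets. Let $S_{i,\gamma}$ be the size of the bucket. Let $\Delta_{i,\gamma}$ be the number of its \emph{demands}, meaning the steps of the cycle in which $c_i=\gamma$ and the run selects a pair outer at $i$.

Call a step \emph{bad} if one of the following holds:
\begin{enumerate}
\item[(i)] no member of $\cM$ has its target met;
\item[(ii)] some bucket has at least $A^3$ unserved proxies $\{i,j\}$, and for none of them does $c_j$ agree with the target.
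\end{enumerate}
The targets and the unserved proxies are determined before the current estimates are drawn. The pairs in $\cM$ are disjoint, and the proxies in one bucket have distinct users $j$. Independence across users and a union bound therefore give
\[
\Pr(\text{a given step is bad})\le(A^5+1)(1-\mu^2)^{A^3}\le(A^5+1)e^{-D^2A}\le A^{-3}.
\]
This bound needs no independence between the decisions of the run and the targets being met.

Debts arise only in bad steps. If a bucket still has at least $A^3$ unserved proxies after the last step, then it had at least that many throughout. In that case each of its demands in a step that was not bad served one of its members. A step is a demand of at most one bucket, and a demand creates no debt. Hence
\begin{equation}\label{eq:W}
W\le\#\{\text{bad steps}\}+\sum_{i,\gamma}\big[A^3+(S_{i,\gamma}-\Delta_{i,\gamma})^+\big].
\end{equation}

The demand $\Delta_{i,\gamma}$ is a sum of $b$ independent variables with values in $[0,L]$, so
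\[
\Ex\Delta_{i,\gamma}=K\sum_{p\text{ outer at }i}f_p\pi_p(\gamma),\qquad\operatorname{Var}\Delta_{i,\gamma}\le bL^2 .
\]
By $(*)$, $S_{i,\gamma}$ is a sum of at most $K+Y$ independent indicators, so $\operatorname{Var}S_{i,\gamma}\le K+Y\le bL^2$. The profile constraints and $y_p\le\pi_p+A^{-4}$ give
\[
\Ex S_{i,\gamma}\le\sum_{y:\,\lambda_{i,y}>0}(K\lambda_{i,y}+1)\,y(\gamma)\le\Ex\Delta_{i,\gamma}+K\lambda_iA^{-4}+Y .
\]
Bounding each mean absolute deviation by the standard deviation, and using $A^3\le L$ and $Y\le L$, we obtain
\[
A^3+\Ex(S_{i,\gamma}-\Delta_{i,\gamma})^+\le K\lambda_iA^{-4}+4L\sqrt b=K\lambda_iA^{-4}+4KA^{-9}.
\]
Substituting in \eqref{eq:W},
\[
\Ex W\le KA^{-3}+KCA^{-4}+4KA^{-4}\le3KA^{-3}.
\]
The clean-up phase thus takes at most $3K/A$ intervals in expectation, and each cycle has mean length at most $K(1+4/A)$.

Apply Lemma~\ref{lem:dual} at the end of cycle $\ell$. With \eqref{eq:reward}, it gives
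\[
\ell K(1-2/D)\,g\le\ell K(1+4/A)\,g_\cE+O(1).
\]
Letting $\ell\to\infty$ and using $A\ge D$ yields $g_\cE\ge(1-2/D)(1-4/D)g\ge(1-6/D)g$. \hfill$\square$

\section{Proof of Proposition \ref{prop:frame}}\label{app:frame}

Suppose first that $N\ge2A^4+2$. The tracking phase lasts $L=T-A^2|\cE|\ge(1-1/D)T$ intervals. Given the history up to its end, each $p\in\cE$ collects $\bar w_p(s_p)$ in its reserved intervals with probability at least
\[
1-(1-\mu^2)^{A^2}\ge1-e^{-D^2}\ge1-1/D .
\]
Rewards are non-negative. By Lemma~\ref{lem:track} and Proposition~\ref{prop:sparse}, the expected reward in the frame is therefore at least
\[
(1-1/D)Lg_\cE\ge(1-1/D)^2(1-6/D)\,Tg\ge(1-\epsilon)Tg .
\]

Now suppose that $N<2A^4+2$, so that $\cE=\cP$. The policy that always schedules $p$ has long-run average reward at least $\sigma\mu^2\max_s\bar w_p(s)$, and this is at most $g$ by Lemma~\ref{lem:dual}. Lemma~\ref{lem:track} then bounds the expected reward in the frame from below by
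\[
Tg-\frac{mg}{\sigma\mu^2}\ge(1-1/D)\,Tg,
\]
because $T\ge A^3m/\sigma\ge DC^2m/\sigma$. In both cases \eqref{eq:g} completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Given Proposition~\ref{prop:frame}, the utility bound follows from the drift-plus-penalty argument of \cite{Neely}. Let $\bm v=(1-\epsilon)\bm r$, where $\bm r\in\Lambda$ attains the maximum in \eqref{eq:main}. Fix a frame $\tau$, put $\bm q=\bm Q[\tau T]$, and let $\bm S$ be the sum of the rate vectors in that frame. Then
\[
\bm Q[(\tau+1)T]\preceq(\bm q-\bm S)^++T\bm r^*[\tau].
\]
We have $\|\bm S\|^2\le2T^2\rmax^2$ and $\|\bm r^*[\tau]\|^2\le N\rmax^2$. Squaring each coordinate and summing gives
\[
\tfrac12\|\bm Q[(\tau+1)T]\|^2-\tfrac12\|\bm q\|^2\le BT^2+\bm q^T(T\bm r^*[\tau]-\bm S).
\]
By Proposition~\ref{prop:frame}, the conditional mean of $\bm q^T\bm S$ is at least $T\bm q^T\bm v$. By \eqref{eq:arr}, $\bm q^T(\bm r^*[\tau]-\bm v)\le V(U(\bm r^*[\tau])-U(\bm v))$. Taking expectations and summing over the first $J/T$ frames,
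\[
\tfrac12\Ex\|\bm Q[J]\|^2\le J\big(BT+V\bar U-VU(\bm v)\big),
\]
where $\bar U$ is the average of $\Ex U(\bm r^*[\tau])$ over these frames. Since $0\le U\le U(\rmax\bm1)$ on the cube,
\begin{equation}\label{eq:two}
\bar U\ge U(\bm v)-\frac{BT}V,\qquad\frac{\|\Ex\bm Q[J]\|}J\le\sqrt{\frac{2(BT+VU(\rmax\bm1))}J}.
\end{equation}

Let $\bar{\bm a}$ be the average of $\Ex\bm r^*[\tau]$ over the same frames. Concavity gives $U(\bar{\bm a})\ge\bar U$, and the queue recursion gives $\bar{\bm r}[J]\succeq\bar{\bm a}-\Ex\bm Q[J]/J$. The componentwise minimum of $\bar{\bm r}[J]$ and $\bar{\bm a}$ thus lies within distance $\|\Ex\bm Q[J]\|/J$ of $\bar{\bm a}$. Monotonicity of $U$ and \eqref{eq:two} now prove \eqref{eq:main}.

Rounding $J$ down to a multiple of $T$ changes $\bar{\bm r}[J]$ by $O(T/J)$, so uniform continuity gives the first inequality in \eqref{eq:lim}. The second follows from concavity and $U(\bm0)\ge0$.

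The selection uses only the queue lengths and the known statistics. During the frame, feedback is needed only from the users of $\cE$ and of the pair used for idling, which is at most $2m+2$ users. Step 1 solves fewer than $N^2$ single-pair LPs, and Step 2 solves at most $2A^4YN\le mN$. Finally, the $\cE$-system has at most $(C^2F^2)^mC^{2m}$ states and $m+1$ actions. \hfill$\square$

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Both parts use systems of the following form. User 1 has finitely many equiprobable codewords, and every other user $j$ has a single codeword. Scheduling $\{1,j\}$ gives user 1 the rate $a_j(\gamma',\gamma)\in\{0,1\}$, where $\gamma'$ and $\gamma$ are its recorded and current codewords. All other rates are zero.

Any such tables arise, up to a common scale factor, in the physical layer of \cite[Sec.~II-C]{OPR} with power budget $P$. Take $M_t=2$ and exact estimates. Give user 1 channels of the form $(e^{\mathrm i\theta},0)$ and each other user a channel $(0,e^{\mathrm i\theta_j})$, with distinct phases so that codewords identify users. In slot 1, use the precoder $\sqrt{P/2}\,\bm I$ for user 1 and zero for every other user. When serving $\{1,j\}$, use the precoder $(1,0)^T$ in slot 2 and $a(1,0)^T$ in slot 3, where $a=a_j(\gamma',\gamma)$. The power constraints hold, and with the simple receive filter of \cite{OPR} the instantaneous rate of user 1 is
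\[
\tfrac13\log\big((1+P/4)(1+aP/2)\big).
\]
Under conventional coding, assign to user 1 the value of this expression at $a=1$, and assign rate zero to the others. Then user 1 is in outage exactly when $a=0$.

(a) H{\aa}stad \cite{Has} proved that, for every $\delta'>0$, it is NP-hard to distinguish satisfiable CNF formulas with three distinct variables per clause from those in which no assignment satisfies more than a fraction $7/8+\delta'$ of the clauses. Given such a formula, let the codewords of user 1 be its clauses and let the other users be its variables. A recorded clause $\gamma'$ assigns to variable $j$ the value true if it contains $j$ unnegated, and false otherwise. Put $a_j(\gamma',\gamma)=1$ exactly when this value of $j$ satisfies $\gamma$.

In any interval the records define an assignment that is independent of the current clause. So $g$ is at most the largest fraction of clauses that one assignment satisfies. If the formula is satisfiable, fix a satisfying assignment and always schedule $\{1,j\}$ for a variable $j$ that satisfies the current clause under it. After its first service, the record of $\{1,j\}$ encodes the assigned value of $j$. All but at most $N-1$ intervals then earn rate one, so $g=1$. Taking $\delta'<\delta$ proves the claim.

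(b) Let the codewords of user 1 be labeled $\pm1$, and put $a_j(\gamma',\gamma)=1$ exactly when $\gamma'\ne\gamma$. This is a two-station closed network, for which finite-population losses of this type are well known (see, e.g., \cite{BFL}). Suppose that $\cE$ has $n$ pairs containing user 1, and consider a virtual run of an optimal solution of \eqref{eq:LP}. Let $X\in[-n,n]$ be the sum of the $n$ recorded labels, $\xi$ the current label, and $I\in\{0,1\}$ the reward. One step changes $X$ to $X+2\xi I$. Stationarity of $\Ex X^2$ and $\Ex[X\xi]=0$ give
\[
g_\cE=\Ex I=-\Ex[X\xi I]=\Ex[X\xi(1-I)]\le n(1-g_\cE).
\]
Hence $g_\cE\le n/(n+1)$.

In the full system, always schedule a pair containing user 1, choosing one that earns whenever possible. The number of recorded labels equal to $+1$ is then a symmetric random walk on $\{0,\dots,N-1\}$ that stays put at each end with probability $1/2$. Its stationary law is uniform, and the reward is zero exactly when it stays put. Thus $g\ge1-1/N\ge1-\epsilon$. So $g_\cE\ge(1-\epsilon)g$ forces $n/(n+1)\ge1-2\epsilon$, that is, $n\ge1/(2\epsilon)-1$. \hfill$\square$

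\end{document}
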